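# Hardness and Approximation Results for Minimizing Geometric Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the geometric Discrepancy problem, we are given $n$ points and must color them with $\{-1,+1\}$ so that every halfplane, or every axis-parallel box, is as balanced as possible. The worst case values are known to be $\Theta(n^{1/4})$ for halfplanes and $\Theta(\log^{d-1/2}n)$ for boxes in $\mathbb R^d$. We ask how much better an efficient algorithm can do when the input has a much better coloring.

For halfplanes, we show that it is NP-hard to distinguish constant discrepancy from discrepancy $n^{1/6-\varepsilon}$, even for points with $O(\log n)$-bit integer coordinates. For such points we also give a randomized polynomial time $O(n^{0.24})$-approximation. Thus the optimal approximation ratio is polynomial, yet polynomially smaller than the worst case bound, which Charikar, Newman and Nikolov proved to be unbeatable for abstract set systems with the same shatter function. The analysis of the algorithm rests on a new incidence bound, derived from the Furstenberg set theorem of Ren and Wang.

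For boxes we obtain a tight result. In every fixed dimension $d\ge2$, it is NP-hard under randomized reductions to distinguish constant discrepancy from discrepancy $\Omega(\log^{d-1/2}n)$.

## 1 Introduction

Let $P$ be a set of $n$ points. For a coloring $\chi:P\to\{-1,+1\}$ and a region $S$, write $\chi(S)=\sum_{p\in P\cap S}\chi(p)$. The halfplane discrepancy of a planar set is $D_{\mathcal H}(P)=\min_\chi\max_H|\chi(H)|$, where $H$ ranges over halfplanes. For $P\subset\mathbb R^d$, the box discrepancy $D_{\mathcal B}(P)$ is defined in the same way with axis-parallel boxes.

The extremal behavior of both quantities is understood. The largest halfplane discrepancy is $\Theta(n^{1/4})$, by theorems of Alexander [Ale90] and Matoušek [Mat95]. The largest box discrepancy, the subject of Tusnády's problem, is $\Theta(\log^{d-1/2}n)$. Here the upper bound is due to Nikolov [Nik17], and the lower bound was recently proved by Wei [Wei26] in the plane and by Lei [Lei26] and Wengiel [Wen26] in all dimensions.

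Charikar, Newman and Nikolov [CNN11] asked whether an efficient algorithm can improve on worst case bounds when the optimum is small. They showed that it cannot for general set systems, nor for systems with bounded shatter function. In particular, for shatter function $O(s^2)$, which is that of halfplanes, discrepancy zero is NP-hard to distinguish from $\Omega(n^{1/4})$. However, their instances are not geometric: each element is given several unrelated positions. Later hardness results, such as [AGH17, SZ22], also concern abstract set systems or vectors. The algorithm of [MNT20] approximates hereditary discrepancy, which can be far larger than discrepancy, and the geometric results of [DGM96, GKWW12] concern evaluating a given coloring. To our knowledge, no hardness of approximation was known for $D_{\mathcal H}$ or for $D_{\mathcal B}$ in fixed dimension, and no approximation ratio polynomially below $n^{1/4}$ was known for $D_{\mathcal H}$.

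We show that the halfplane problem is hard to approximate within a polynomial factor.

**Theorem 1 (Main Theorem, hardness)** *For every $\varepsilon\in(0,1/6)$ there is a constant $C_\varepsilon$ such that, given a set $P$ of $n$ points in $\{0,\dots,n^{13}\}^2$, it is NP-hard to distinguish between the cases* **(1)** *$D_{\mathcal H}(P)\le C_\varepsilon$, and* **(2)** *$D_{\mathcal H}(P)\ge n^{1/6-\varepsilon}$.*

In view of [CNN11], one would expect the right exponent to be $1/4$. On grids of polynomial size it is not.

**Theorem 2 (Main Theorem, algorithm)** *Fix $C\ge1$ and $0<\eta\le1/94$. There is a randomized polynomial time algorithm that, given a set $P$ of $n$ points in $\{0,\dots,n^C\}^2$ with $D_{\mathcal H}(P)\le n^{1/4-22\eta}$, finds with high probability a coloring of discrepancy $n^{1/4-\eta+o(1)}$. Consequently, for every $n$-point subset $P$ of this grid, a coloring of discrepancy $O(n^{0.24})\cdot D_{\mathcal H}(P)$ can be found in randomized polynomial time.*

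We do not determine the exact exponent between $1/6$ and $0.24$, and our proof of Theorem 2 needs the bound on the coordinates. For boxes the answer is different, and we determine it up to a constant factor.

**Theorem 3** *For every $d\ge2$ there are constants $C_d,c_d>0$ such that, given a set $P$ of $n$ points in $\mathbb Z^d$, it is NP-hard under randomized reductions to distinguish between the cases* **(1)** *$D_{\mathcal B}(P)\le C_d$, and* **(2)** *$D_{\mathcal B}(P)\ge c_d\log^{d-1/2}n$.*

Every point set satisfies $1\le D_{\mathcal B}(P)=O(\log^{d-1/2}n)$. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient estimate of box discrepancy has an asymptotically better ratio than the estimate that ignores the input.

## 2 Preliminaries

We call $S$ *balanced* if $\chi(S)=0$. Halfplanes and boxes can isolate a point, so discrepancy is always at least one, and constant discrepancy takes the place of discrepancy zero. All instances are assumed to be sufficiently large. Implied constants may depend on the fixed parameters $\varepsilon,\eta,C,d$.

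Both parts of the Main Theorem use a local form of Alexander's bound [Ale90, CMS95], proved in Appendix A. Since affine maps preserve halfplanes, it applies in any affine coordinates.

**Lemma 1** *Let $\chi$ be a coloring of $P$ with $|\chi(H)|\le D$ for all halfplanes $H$. Let $S_1,\dots,S_k\subset[-2,2]^2$ be unbalanced axis-parallel squares of side $\rho\le1$ with disjoint interiors. Suppose that the points of $P\cap S_i$ are at distance at least $\sigma\rho$ from the boundary of $S_i$. Then $k=O(D^2/(\sigma^2\rho))$.*

### 2.1 Overview

Our reductions follow the plan of [CNN11]: divide the constraints into partitions, and let a lower bound instance amplify the unbalanced parts of each partition. The new difficulty is that a point has only one position. We make different partitions visible to different ranges. For boxes (Section 3), three partitions appear at three aspect ratios. For halfplanes (Section 4), they appear inside three families of thin strips.

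In Section 5 we show that nearly maximal halfplane discrepancy can only be caused by a parallelogram in which the points resemble a large grid. If the optimum is small, Lemma 1 forces almost all points in such a parallelogram to come in very close pairs. The algorithm gives opposite colors to the two points of each pair. The incidence bound behind this analysis is proved in Section 6.

### 2.2 Max-2-2-Set-Splitting

An instance consists of $M$ clauses, each a set of four elements. Every element occurs in at least one and at most $c_0$ clauses. An assignment of signs *splits* a clause if its four signs sum to zero. For suitable constants $c_0$ and $\phi>0$, it is NP-hard to distinguish *splittable* instances, where some assignment splits all clauses, from *unsplittable* ones, where every assignment fails on at least $\phi M$ clauses [Gur03, CGW05]; see [CNN11, Section 2.2].

## 3 Axis-Parallel Boxes

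For a finite set $Q\subset\mathbb R^d$ and $z\in\mathbb R^Q$, let $\|z\|_Q$ be the maximum of $|\sum_{q\in Q\cap S}z_q|$ over boxes $S$. Our lower bound instance is the following consequence of Lei's work, proved in Appendix B.

**Lemma 2** *Fix $d\ge2$ and $\gamma>0$. In time polynomial in $N$ one can sample an $N$-point set $Q\subset\{1,\dots,N\}^d$, with no two points agreeing in any coordinate, such that the following holds with probability $1-o(1)$. Every $z\in\{-4,\dots,4\}^Q$ with at least $\gamma N$ nonzero entries has $\|z\|_Q=\Omega(\log^{d-1/2}N)$.*

**Proof of Theorem 3:** Let $G$ consist of the $8M$ triples $(v,C,\sigma)$, where $C$ is a clause, $v\in C$ and $\sigma=\pm1$. Each triple has four labels, encoded as integers in $\{1,\dots,4M\}$. Three of them are $\xi_1=v$, $\zeta_1=C$ and $\zeta_2=\sigma$. For the fourth, list the clauses of $v$ cyclically as $C_1,\dots,C_j$, and give $(v,C_i,+1)$ and $(v,C_{i+1},-1)$ the label $\xi_2=i$. Let $\pi_1,\pi_2,\pi_3$ be the partitions of $G$ by the values of
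$$(\zeta_1,\zeta_2),\qquad(\xi_1,\zeta_1),\qquad(\xi_1,\xi_2).$$
Together they have $10M$ parts, each of size at most four.

Take $Q$ from Lemma 2 with $N=M$ and $\gamma=\phi/(10c_0)$. The set $P$ contains a copy of $G$ for each $(q^1,q^2,q^3)\in Q^3$. The first two coordinates of a point are the numbers with base $8M$ digits
$$x=(q^1_1,\ \xi_1,\ q^2_1,\ \xi_2,\ q^3_1),\qquad y=(q^3_2,\ \zeta_1,\ q^2_2,\ \zeta_2,\ q^1_2),$$
most significant first. For $i\ge3$, coordinate $i$ is $q^1_i+q^2_i+q^3_i$. This gives $n=8M^4$ distinct points.

Suppose that the assignment $(z_v)$ splits all clauses. Color $(v,C,\sigma)$ by $\sigma z_v$ in every copy. Then all parts of all three partitions are balanced. A box is a signed sum of $2^d$ orthants, so it suffices to consider an orthant $\{x\le X,\ y\le Y,\dots\}$, where $X,Y$ are five-digit numbers. Its conditions on the remaining coordinates only select whole copies.

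Fix a copy. Let $i$ be the length of the longest common prefix of $(q^1_1,q^2_1,q^3_1)$ and the first, third and fifth digits of $X$. Define $j$ likewise from $(q^3_2,q^2_2,q^1_2)$ and $Y$.

- If $i+j\le2$, membership in the orthant depends only on $\xi_1,\dots,\xi_i$ and $\zeta_1,\dots,\zeta_j$. The orthant contains a union of parts of $\pi_{i+1}$, so the copy contributes zero.
- If $i+j\ge3$, the copy is determined by $i$, $X$ and $Y$, so there are at most four such copies. Discard the $O(1)$ triples for which $\xi_1$ is the second digit of $X$ or $\zeta_1$ is the second digit of $Y$. What remains in the orthant is a union of parts of $\pi_2$.

Hence $D_{\mathcal B}(P)=O(1)$.

Now suppose that the instance is unsplittable, and fix a coloring $\chi$. In one copy, if all parts of $\pi_2$ and $\pi_3$ involving $v$ are balanced, then $\chi(v,C,\sigma)=\sigma z_v$ for some sign $z_v$. A clause is split by these signs if this holds for its four elements and its parts of $\pi_1$ are balanced. So every copy has at least $\phi M/c_0$ unbalanced parts.

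By averaging, some part $S$ of some $\pi_j$ is unbalanced in a $\gamma$ fraction of the copies. Fix the two indices other than $q^j$ so that $S$ is unbalanced for at least $\gamma N$ values of $q^j$. Prescribe all digits that precede the digit of $q^j$, in both $x$ and $y$. This selects exactly these $N$ copies of $S$. Restricting the next digits and the remaining coordinates to intervals gives a box, and in this way we can select the copies with $q^j$ in any given box. Lemma 2, applied to the sums of $\chi$ over the copies of $S$, gives $D_{\mathcal B}(P)=\Omega(\log^{d-1/2}n)$. □

## 4 Proof of Theorem 1

We first encode set splitting in a plane with coordinates $(u,v)$. A *row* of a point set is its nonempty intersection with a line on which $u$, $v$ or $u-v$ is constant. The next lemma is a relative of the NP-completeness of discrete tomography in three directions [GGP99].

**Lemma 3** *From an instance of* Max-2-2-Set-Splitting *one can construct in polynomial time a set $G\subset\{0,\dots,W\}^2$, with $M\le W\le M^{O(1)}$, with the following properties. If the instance is splittable, some coloring of $G$ balances all rows and has halfplane discrepancy $O(1)$. If it is unsplittable, no coloring balances all rows.*

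**Proof:** Introduce parameters $s_e$ for each element $e$, and $t_C,\alpha_C,\beta_C$ for each clause $C$. Put
$$w^1_C=t_C,\quad w^2_C=t_C+\alpha_C,\quad w^3_C=t_C+\alpha_C+\beta_C,\quad w^4_C=t_C+\beta_C.$$
For an element $e$ with clauses $C_1,\dots,C_j$, form a polygon whose $4j$ vertices have the following values of $u-v$, in order:
$$w^1_{C_1},w^2_{C_1},\dots,w^1_{C_j},w^2_{C_j},\ w^3_{C_1},w^4_{C_1},\dots,w^3_{C_j},w^4_{C_j}.$$
The first vertex has $u=s_e$, and the edges alternately preserve $v$ and $u$, starting with $v$. The changes in $u$ are $\alpha_{C_1},\dots,\alpha_{C_j},-\alpha_{C_1},\dots,-\alpha_{C_j}$, so the polygon closes. Let $G_0$ be the set of all vertices.

The $2j$ values of $u$ on a polygon are distinct linear forms in the parameters, and so are its $2j$ values of $v$. All of them involve $s_e$. For vertices of three different polygons, the collinearity determinant is a nonzero polynomial unless the three have the same form $u-v$, as one sees from the coefficients of the $s_e$. We choose integer parameters so that distinct forms have distinct values and these determinants are nonzero. There are polynomially many conditions, of degree at most two, so the parameters can be fixed one at a time in a polynomial range.

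Now every line contains $O(1)$ points of $G_0$. A row with $u$ or $v$ constant consists of the two ends of an edge. These rows are balanced exactly when the colors alternate around every polygon, which encodes an assignment. The row $u-v=w^i_C$ has one vertex for each element of $C$, all in positions of the same parity. It is balanced exactly when $C$ is split.

Translate $G_0$ into $\{0,\dots,W_0\}^2$, put $\lambda=7W_0$, and let $G=\lambda G_0\cup(\lambda G_0+(2,1))$. No row meets both halves, which settles the unsplittable case. In the splittable case, give the two halves opposite colorings. A halfplane gets a contribution only from pairs $\{g,g+(2,1)\}$ that its boundary separates. Any three such points $g$ span area at most $\sqrt{10}\lambda W_0<\lambda^2/2$, so they are collinear. Hence there are $O(1)$ such pairs. □

**Lemma 4** *Fix $\varepsilon>0$. Given a set $X$ of size $T^2$ and $T^{O(1)}$ subsets of size at most $s$, one can find in polynomial time a set of at least $T^{2-\varepsilon}/(2s)-1$ elements that meets each subset in $O(1)$ elements.*

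**Proof:** Keep each element with probability $1/\lceil sT^\varepsilon\rceil$. For a large constant $k$, the expected number of kept $k$-tuples lying in one of the subsets is at most one. Delete an element from each such tuple. The method of conditional expectations makes this deterministic. □

**The construction.** Let $T=\lceil W^{1/\varepsilon}\rceil$. A line meets $O(T)$ of the unit squares $o+[0,1]^2$ with $o\in\{0,\dots,T-1\}^2$. By Lemma 4 there is a set $O$ of $\Omega(T^{1-\varepsilon})$ such vectors for which every line meets $O(1)$ of the squares. Passing greedily to a constant fraction, we may assume that no two vectors of $O$ lie in a common row. Put
$$Z=\bigcup_{o\in O}(3Wo+G)\subset[0,3WT]^2.$$
Each row of $Z$ lies in one copy of $G$. In the splittable case, $Z$ has a coloring that balances all rows and has halfplane discrepancy $O(1)$. In the unsplittable case, every coloring leaves $\Omega(T^{1-\varepsilon})$ rows unbalanced.

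Next consider the $T^2$ *centers* $(a+b,ab)$, for integers $T<a\le2T$ and $3T<b\le4T$. Each lies on three *special* lines, on which $a$, $b$ and $a+b$ respectively are constant:
$$y=ax-a^2,\qquad y=bx-b^2,\qquad x=a+b.$$
There are at most $4T$ special lines. Any other line through two centers has an equation $Ax+By=C$ with integer coefficients of size $T^{O(1)}$ and $B\ne0$. Its centers satisfy $(Ba+A)(Bb+A)=BC+A^2$, and the right side is nonzero because the line is not special. By the divisor bound, the line contains at most $T^\varepsilon$ centers. Using Lemma 4, keep $\Omega(T^{2-2\varepsilon})$ centers so that every nonspecial line contains $O(1)$ of them.

Put $N=T^8$ and $\Lambda=T^{30}$. For each kept center, write $p=ab$, and include in $P$ the *cluster* which is the image of $Z$ under the invertible affine map
$$(u,v)\mapsto\Lambda(a+b,ab)+(p^2,0)+N(u-v,\ bu-av).$$
The cluster lies in the disk of radius $T^{12}$ around $\Lambda(a+b,ab)$. We have $\Omega(T^{3-3\varepsilon})\le n\le O(T^{3+2\varepsilon})$, and all coordinates lie between $0$ and $9T^{32}\le n^{13}$.

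To a special line $L$ we associate an affine function $f_L$. Its definition, and its value on a cluster whose center is on $L$, are as follows for the three kinds of line:
$$\begin{aligned}
y-ax+\Lambda a^2&=-ap^2+N(b-a)u,\\
y-bx+\Lambda b^2&=-bp^2+N(b-a)v,\\
x-\Lambda(a+b)&=p^2+N(u-v).
\end{aligned}\tag{1}$$
So the level sets of $f_L$ in such a cluster are the images of the rows in one direction. Call them *$L$-rows*. On these clusters $f_L\equiv\theta_Lp^2\pmod N$, where $\theta_L$ depends only on $L$ and $1\le|\theta_L|\le4T$. On their disks $|f_L|\le T^{14}$. Their values of $p$ lie in $[0,8T^2]$ and differ by at least $T$.

**The splittable case.** Give each cluster the good coloring of $Z$, and consider a halfplane with boundary $\ell$. A cluster contributes $O(1)$ if $\ell$ meets its disk, and zero otherwise. If $\ell$ meets three disks, their centers span area at most $9\Lambda T^{14}<\Lambda^2/2$ and are therefore collinear. So we are done unless $\ell$ meets at least two disks, all belonging to centers on a special line $L$.

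In that case $\ell$ has an equation $f_L=\alpha y+\beta$ with $|\alpha|\le2T^{14}/\Lambda$. Suppose that it separates an $L$-row in each of three clusters. Let $p_i$ and $f_i$ be the values of $p$ and $f_L$ on these rows. Then $|f_i-\alpha\Lambda p_i-\beta|\le|\alpha|T^{12}\le2T^{-4}$. Thus the integer determinant with rows $(1,p_i,f_i)$ has absolute value less than one, and vanishes. But modulo $N$ it equals
$$\theta_L(p_2-p_1)(p_3-p_1)(p_3-p_2),$$
a nonzero integer of size $O(T^7)$. This is a contradiction. In all but two clusters the halfplane therefore contains a union of $L$-rows, and $D_{\mathcal H}(P)=O(1)$.

**The unsplittable case.** Fix a coloring with discrepancy $D$. It has $\Omega(T^{3-3\varepsilon})$ unbalanced rows in total, so for some $L$ there are $\Omega(T^{2-3\varepsilon})$ unbalanced $L$-rows. Let $\omega=1$ if $L$ is vertical and $\omega=T$ otherwise, and use the affine coordinates
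$$\Big(\frac{y}{8\Lambda T^2},\ \frac{f_L}{10N\omega WT}\Big).$$
By (1), the $L$-rows lie in $[-3/2,3/2]^2$, have diameter at most $T^{-20}$, and are at $\ell_\infty$ distance at least $1/(10WT)$ from each other. Clusters with centers off $L$ have $|f_L|\ge\Lambda-T^{14}$, so they lie outside $[-2,2]^2$. Place a square of side $\rho=1/(20WT)$ around each unbalanced $L$-row. Lemma 1 with $\sigma=1/4$ gives
$$D^2=\Omega(T^{1-3\varepsilon}/W)=\Omega(T^{1-4\varepsilon}).$$
Since $n=O(T^{3+2\varepsilon})$, we get $D\ge n^{1/6-\varepsilon}$. This proves Theorem 1.

## 5 Beating the Worst Case for Halfplanes

### 5.1 Preliminaries

For a matrix $A$, let $\gamma_2(A)$ be the minimum over factorizations $A=UV$ of the largest row length of $U$ times the largest column length of $V$. This is a norm, and it is submultiplicative under entrywise products. It does not increase when rows or columns are deleted, zeroed or repeated. On a block diagonal matrix it is the maximum over the blocks. We also use the following.

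**Fact 1**

1. *If $A$ has at most $s$ rows and columns, then $\gamma_2(A)\le O(\log^2s)\max_{A'}\|A'\|_{\rm tr}/\sqrt{ij}$, where $A'$ ranges over all $i\times j$ submatrices.*
2. *The incidence matrix of halfplanes on any $n$ points has $\gamma_2=O(n^{1/4}\log n)$.*
3. *If $A$ has $s$ rows, signs $z$ with $\|Az\|_\infty=O(\gamma_2(A)\sqrt{\log s})$ can be found in randomized polynomial time.*

The first part follows from the formula $\gamma_2(A)=\max\|A\circ uv^T\|_{\rm tr}$ over unit vectors $u,v$ [LSŠ08], by grouping their entries dyadically and discarding those below $1/(10s)$. The second combines [Mat95] and [MNT20]. The third is the algorithm of [BDGL18] applied to $V$.

We scale $P$ into $[0,1)^2\cap\Delta^{-1}\mathbb Z^2$, where $\Delta$ is a power of two with $n\le\Delta\le n^{O(1)}$.

**Definition 1** *A* frame *is a pair $(F,r)$, where $F$ is an invertible affine image of $[0,1)^2$ with vertices in $\Delta^{-5}\mathbb Z^2\cap[-4,4]^2$, and $r\le\Delta^5$ is a positive integer. The inverse map defines* $F$-coordinates*, and $\|\cdot\|_F$ is the $\ell_\infty$ norm in these coordinates. The* cells *of the frame are the parts of its $r\times r$ subdivision. A set is* $\kappa$-heavy *in the frame if it meets more than $\sqrt{\kappa r^3}$ cells.*

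There are polynomially many frames. As an example, a $\sqrt n\times\sqrt n$ grid is $\kappa$-heavy in its natural frame for all $\kappa<\sqrt n$.

A *pairing* is a partition of a subset of $P$ into singletons and pairs. Its matrix has a row for each distinct intersection of $P$ with a halfplane $H$. It has a column $1_H(p)$ for each singleton and a column $1_H(p)-1_H(q)$ for each pair. Signs for the columns define a coloring in which paired points get opposite colors.

Put $\lambda=n^{-\eta}$. A point $p$ is *exposed* in $(F,r)$ if it is a singleton, or if its partner $q$ has $\|p-q\|_F\ge\lambda/r$.

**Theorem 4** *Let $\kappa\ge1$. If there is no frame in which the exposed points of a pairing are $\kappa$-heavy, then its matrix has*
$$\gamma_2\le n^{o(1)}\big((n\kappa)^{1/6}+\lambda n^{1/4}\big).$$

### 5.2 Proof of Theorem 2

Put $\kappa=n^{1/2-6\eta}$ and $R=\lceil n^{1/2+19\eta}\rceil$. Start with $Q=P$, and repeat the following for $i=1,2,\dots$ as long as $Q$ is $\kappa$-heavy in some frame.

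1. Among these frames choose one whose parallelogram $F_i$ has minimum area. Remove $Q_i=Q\cap F_i$ from $Q$.
2. In $F_i$-coordinates, take a grid of squares of side $1/R$. Translate it to minimize the number of squares containing an odd number of points of $Q_i$. Only polynomially many translations need to be tried.
3. Pair the points of $Q_i$ within each square, leaving one *stray* point in each odd square.

Let $t$ be the number of rounds. The pairs, together with the final $Q$ as singletons, form a pairing of the points that are not stray.

A set meets at most $\min(n,r^2)$ cells. So a subset of $P$ can be $\kappa$-heavy only when
$$\kappa<r<n^{1/2+2\eta}.\tag{2}$$
Each round thus removes more than $\kappa^2$ points, and $t\le n^{12\eta}$.

**Lemma 5** *If $D_{\mathcal H}(P)\le D=n^{1/4-22\eta}$, there are $O(n^{1-4\eta})$ stray points.*

**Proof:** Put $\sigma=n^{-4\eta}$ and consider round $i$. By averaging, some translation has at most $4\sigma|Q_i|$ points of $Q_i$ within $\sigma/R$ of a grid line. These lie in $O(\sigma|Q_i|)$ closed squares. Among the squares meeting $F_i$, only $O(tR)$ meet the boundary of one of $F_1,\dots,F_i$.

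Any other odd square lies inside $F_i$ and outside the earlier parallelograms. It therefore contains an odd number of points of $P$, and is unbalanced in an optimal coloring of $P$. By Lemma 1 there are $O(D^2R/\sigma^2)$ such squares. Summing over the rounds gives
$$O(\sigma n+t^2R+tD^2R/\sigma^2)=O(n^{1-4\eta}+n^{1/2+43\eta}+n^{1-5\eta}).$$
The first term dominates because $\eta\le1/94$. □

**Lemma 6** *In every frame $(F,r)$ the exposed points meet $O(\sqrt{\kappa r^3})$ cells.*

**Proof:** We may assume (2). Let $j$ be the first round in which $F_j$ has larger area than $F$, or $t+1$ if there is none. At the start of round $j$, the set $Q$ is not $\kappa$-heavy in $(F,r)$. This accounts for the singletons and for all $Q_i$ with $i\ge j$.

Suppose that $i<j$ and $Q_i$ has an exposed point. Some vector then has $F_i$-norm at most $1/R$ and $F$-norm at least $\lambda/r$. In $F$-coordinates, $F_i$ has diameter at least $\lambda R/r$ and area at most one. It lies in a strip of width $O(r/(\lambda R))$, and so meets $O(r^3/(\lambda R)+r)$ cells. By (2),
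$$\frac{t\,r^{3/2}}{\lambda R}\le n^{1/4-3\eta}=\sqrt\kappa\qquad\text{and}\qquad t\le\kappa\le\sqrt{\kappa r}.$$
So the sum over $i<j$ is $O(\sqrt{\kappa r^3})$. □

By Lemma 6 and Theorem 4, the matrix of the pairing has $\gamma_2\le n^{1/4-\eta+o(1)}$. By Lemma 5 and Fact 1(2), this remains true after adding a column for each stray point. Fact 1(3) now finds the required coloring.

For the last assertion of Theorem 2, take $\eta=1/94$. Also compute a coloring of discrepancy $n^{1/4+o(1)}$ by Fact 1, and return the better of the two. If $D_{\mathcal H}(P)\le n^{1/4-22\eta}$, the ratio is at most $n^{1/4-1/94+o(1)}$. Otherwise it is at most $n^{22/94+o(1)}$. Both are $O(n^{0.24})$.

### 5.3 Proof of Theorem 4

We first state the incidence bound. A *scale* is a number $2^{-j}$ with $j\ge0$ an integer, and $\lfloor z\rfloor_\rho$ is $z$ rounded down to a multiple of $\rho$. For a scale $\delta$, a *$\delta$-incidence* consists of a point $p=(x,y)\in[0,1)^2$ and a line $\ell=(m,b)$ with $0\le m<1$ and $|y-mx-b|\le\delta$.

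For scales $\rho,\theta$ with $\rho\theta\ge\delta$, we group a set of incidences into *$(\rho,\theta)$-classes* by the values of
$$x_0=\lfloor x\rfloor_\rho,\qquad m_0=\lfloor m\rfloor_\theta,\qquad y_0=\lfloor y-m_0(x-x_0)\rfloor_{\rho\theta}.$$
The points of a class lie in the parallelogram
$$F=\{0\le x-x_0<\rho,\ \ 0\le y-y_0-m_0(x-x_0)<\rho\theta\},$$
which we divide into $r\times r$ cells with $r=\rho\theta/\delta$.

**Theorem 5** *Fix $c>0$. Let $Z$ be a set of at most $\delta^{-c}$ $\delta$-incidences among $n_P$ points and $n_L$ lines. Suppose that each class with $\rho\theta=\delta$ has at most $B$ members, and that the points of every class meet at most $\sqrt{\kappa r^3}$ of its cells. Then, as $\delta\to0$,*
$$|Z|^2\le\delta^{-o(1)}\,n_Pn_LB\,(\kappa n_P)^{1/3}.$$

Fix a large constant $K$, and let $\beta$ be the least power of two with $\beta^{K-2}\ge\Delta^4$. Then $\beta=n^{\Theta(1/K)}$ and $\beta^K\le\Delta^5$. It suffices to prove Theorem 4 with the factor $\beta^{O(1)}$, where the exponent is independent of $K$. This factor absorbs logarithms and constants depending on $K$.

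Disjoint convex hulls of subsets of $P$ are at distance $\Omega(\Delta^{-2})$. So, after one of the eight symmetries of the grid, any halfplane may be replaced by $\{y<mx+b\}$ with $m,b\in\Delta^{-3}\mathbb Z$, $0\le m<1$ and $|b|\le1$. We treat each symmetry separately, and from now on consider only such slopes $m$. The frames used below have vertices in $[-3,3]^2$, so they remain frames when the symmetry is undone.

**Lemma 7** *Let $Q\subseteq P$, let $J$ be a set of slopes, and let $w\ge\Delta^{-4}$. Suppose that $Q$ is not $\kappa$-heavy in any frame $(F,r)$ over which $y-mx$ varies by at most $\beta^5wr$ for some $m\in J$. Then the incidence matrix between $Q$ and the strips $\{b\le y-mx<b'\}$ with $m\in J$ and $0\le b'-b\le w$ has $\gamma_2\le\beta^{O(1)}(n\kappa)^{1/6}$.*

**Proof:** We decompose the matrix into graphs of $\delta$-incidences, and each graph into complete bipartite pieces.

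*Digits.* We may assume that $b,b'\in\Delta^{-4}\mathbb Z\cap[-1,1]$ and $b'-b\le2w$. Write $x=\sum_{i\ge1}x_i\beta^{-i}$ and $m=\sum_{j\ge1}m_j\beta^{-j}$ in base $\beta$. For $0\le k\le K$ define the integer
$$e_k(p,\ell)=\beta^k\Big(\lfloor y\rfloor_{\beta^{-k}}-\lfloor b\rfloor_{\beta^{-k}}-\sum_{i+j\le k}x_im_j\beta^{-i-j}\Big).$$
It differs from $\beta^k(y-mx-b)$ by at most $E=2K\beta$, and the two are equal for $k=K$. Let $g_k=1[e_k<0]$. Then a strip has indicator $g_K(p,\ell')-g_K(p,\ell)$, where $\ell'=(m,b')$.

Let $k_0$ be the largest $k\ge0$ with $\beta^{-k}\ge2w$, or $0$ if there is none. Expand both terms as $g_K=g_{k_0}+\sum_{k>k_0}(g_k-g_{k-1})$. Terms with index at most $3$ have at most $\beta^6$ distinct columns and are harmless. For the other terms we observe the following.

- If $g_k\ne g_{k-1}$, then $|y-mx-b|\le E\beta^{1-k}$.
- In each row, $g_{k_0}(p,\ell')-g_{k_0}(p,\ell)$ is either zero or $1[e_{k_0}(p,\ell)=0]$.

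It therefore suffices to bound $\gamma_2$ for $\beta^{O(1)}$ bipartite graphs of the form
$$\Gamma=\{(p,\ell):e_k=e,\ e_{k-1}=e'\},\qquad k\ge\max(k_0,4),\quad|e|\le2E\beta.$$
The edges of $\Gamma$ are $\delta$-incidences for $\delta=\beta^{3-k}$.

*Blocks.* For $0\le a\le k$, fix the first $a$ digits of $x$ and the first $k-a$ digits of $m$. A product $x_im_j$ with $i+j\le k$ then depends only on $\ell$ if $i\le a$, and only on $p$ otherwise. Each equation defining $\Gamma$ thus equates a function of $p$ with a function of $\ell$. So this part of $\Gamma$ is a vertex-disjoint union of complete bipartite graphs, which we call *blocks of level $a$*.

Suppose that blocks $S,S'$ of levels $a<a'$ share an edge $(p,\ell)$. Every point of $S'$ is adjacent to $\ell$ and has the same first $a$ digits of $x$ as $p$, so it is a point of $S$. Similarly, every line of $S$ is a line of $S'$. Deleting the edges of $S'$ thus removes whole points from $S$, and deleting those of $S$ removes whole lines from $S'$. Hence, after any blocks have been deleted, the remaining edges of each block still form a complete bipartite graph.

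A class with $\rho\theta=\delta$ is covered by $\beta^{O(1)}$ blocks. Indeed, choose $a$ with $\beta^{-a}\le\rho<\beta^{1-a}$. The class allows at most $\beta^4$ choices of the digits fixed at level $a$. For each choice, it determines $b+m\lfloor x\rfloor_{\beta^{-a}}$ up to $O(\delta)$. The two integer functions of $\ell$ that specify a block are $\beta^k$ and $\beta^{k-1}$ times this quantity, up to $O(E)$.

The second hypothesis of Theorem 5 holds for every subgraph of $\Gamma$. Indeed, the parallelogram of a class gives a frame, and for a slope $m$ occurring in the class, $y-mx$ varies over it by at most $2\rho\theta=2r\delta\le\beta^5wr$.

*Trace norm.* Restrict $\Gamma$ to any $n_P$ points and $n_L$ lines. Let $\tau$ run through the powers of two, starting above $|\Gamma|$ and ending at $1$. In stage $\tau$, delete blocks with more than $\tau/2$ remaining edges, one at a time, until there are none. Let $Z_\tau$ be the graph at the start of this stage. Its blocks have at most $\tau$ edges, so Theorem 5 gives
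$$|Z_\tau|\le\beta^{O(1)}\sqrt{n_Pn_L\tau}\,(n\kappa)^{1/6}.$$
The stage deletes at most $2|Z_\tau|/\tau$ all-ones submatrices, each of trace norm at most $\sqrt\tau$. Summing over the $O(\log n)$ stages bounds the trace norm by $\beta^{O(1)}\sqrt{n_Pn_L}(n\kappa)^{1/6}$. Now apply Fact 1(1). □

We can now prove Theorem 4. Singletons are exposed in every frame, so Lemma 7 with $w=2$ handles their columns.

For a pair $\{p,q\}$, put $h_{pq}(m)=(y_p-y_q)-m(x_p-x_q)$. Its entries vanish in rows where $h_{pq}(m)=0$. In the other rows, $|h_{pq}(m)|\in(h/2,h]$ for one of $O(\log n)$ powers of two $h\ge\Delta^{-4}$. For a given $h$, these slopes form at most two intervals, and hence a disjoint union of dyadic intervals with at most four of each length. The matrix of the pairs is therefore a sum of $O(\log^2n)$ block diagonal matrices. In each diagonal block, the slopes range over an interval $J$, and every pair satisfies $h/2<|h_{pq}(m)|\le h$ for all slopes $m\in J$.

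Fix such a block and put $w=h/(2\beta^5\lambda)$. For large $K$ we have $w\ge h$. Write $t_p=y_p-mx_p-b$ and $\psi(t)=\frac1w\int_0^w1[t<s]\,ds$. Then
$$1[t_p<0]=\psi(t_p)-\frac1w\int_0^w1[0\le t_p<s]\,ds.\tag{3}$$
If $y-mx$ varies by at most $\beta^5wr$ over a frame $(F,r)$ for some $m\in J$, then every pair of the block has $\|p-q\|_F\ge h/(2\beta^5wr)=\lambda/r$. All points of the block are then exposed. So Lemma 7 bounds the contribution of the integral in (3), for both $p$ and $q$, by $\beta^{O(1)}(n\kappa)^{1/6}$.

What remains is
$$\psi(t_p)-\psi(t_q)=-\frac{h_{pq}(m)}w\int_0^11[0\le t_{q+s(p-q)}<w]\,ds.$$
Since $h_{pq}(m)$ interpolates linearly between its values at the extreme slopes of $J$, the first factor has $\gamma_2\le2h/w=4\beta^5\lambda$. For each $s$, the integrand is a difference of two halfplane matrices on at most $n$ points. By Fact 1(2), the product has $\gamma_2\le\beta^{O(1)}\lambda n^{1/4}$. This proves Theorem 4.

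## 6 A General Incidence Bound

It remains to prove Theorem 5. For a bounded set $A$, let $|A|_\delta$ be the number of dyadic $\delta$-cubes meeting it. A nonempty $A$ is a *$(\delta,s,C)$-set* if every ball of radius $\varrho\in[\delta,1]$ contains a part $A'$ of $A$ with $|A'|_\delta\le C\varrho^s|A|_\delta$. We use the following form of the Furstenberg set theorem.

**Theorem 6 (Ren and Wang [RW23, Theorem 4.1])** *For $s\in(0,1]$, $t\in(0,2]$ and $\varepsilon>0$ there is $\zeta>0$ such that the following holds for all small scales $\delta$. Let $\mathcal P$ be a $(\delta,t,\delta^{-\zeta})$-set of dyadic $\delta$-squares in $[0,1)^2$. Let $\mathcal L$ be a set of lines $(m,b)$ with $|m|\le1$, such that each square of $\mathcal P$ is met by a family of lines in $\mathcal L$ whose slopes form a $(\delta,s,\delta^{-\zeta})$-set. Then*
$$|\mathcal L|_\delta\ge\delta^{\varepsilon-\min\{s+t,\ (3s+t)/2,\ 1+s\}}.$$

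The cited theorem gives the bound $M\delta^{\varepsilon-\min\{t,(s+t)/2,1\}}$, up to a constant, when all families consist of about $M$ tubes. Our form follows by pigeonholing, since $M=\Omega(\delta^{\zeta-s})$.

Passing to uniform subsets and studying their branching functions is a standard way to apply such estimates [OS23, WW24]. Branching functions of point-line pairs with respect to rectangles appear in [CPZ25]. Our argument follows a greedy path through the two-parameter family of classes.

**Proof of Theorem 5:** Suppose that the bound fails by a fixed power of $\delta$ along a sequence $\delta\to0$. We may assume that $1\le B,\kappa\le\delta^{-O(1)}$. We say that a quantity has *exponent* $z$ if it equals $\delta^{-z+o(1)}$.

*Local coordinates.* In a $(\rho,\theta)$-class, put
$$p^*=\Big(\frac{x-x_0}\rho,\ \frac{y-y_0-m_0(x-x_0)}{\rho\theta}\Big),\qquad\ell^*=\Big(\frac{m-m_0}\theta,\ \frac{b+mx_0-y_0}{\rho\theta}\Big).$$
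Then $(p^*,\ell^*)$ is a $\delta/(\rho\theta)$-incidence. The identity
$$y-m_0(x-x_0)=b+mx_0+(m-m_0)(x-x_0)+(y-mx-b)$$
shows that $y_0=b+mx_0+O(\rho\theta)$. We obtain the following correspondences, for any scale $\mu\ge\delta/(\rho\theta)$.

- A $(\rho,\theta)$-class together with the dyadic $\mu$-square of $p^*$ is the same as a $(\rho\mu,\theta)$-class.
- A $(\rho,\theta)$-class together with the dyadic $\mu$-square of $\ell^*$ determines the $(\rho,\theta\mu)$-class up to $O(1)$ choices, and conversely.
- The class of an incidence is determined by $(p,m_0)$, and up to $O(1)$ choices by $(\ell,x_0)$.

*Uniformity.* Let $S\to\infty$ sufficiently slowly, and permit only the powers of one scale comparable to $\delta^{1/S}$. At the permitted scales, consider the partitions of $Z$ by $p$, by $\ell$, by $\lfloor x\rfloor_\rho$, by $\lfloor m\rfloor_\theta$, by class, and by class together with a dyadic square of $\ell^*$. Include all their common refinements. The number $J$ of partitions is bounded in terms of $S$.

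By pigeonholing, there is $Z_1\subseteq Z$ with $|Z_1|\ge|Z|/O(\log(1/\delta))^J$ such that, for each partition $\pi$, all parts meeting $Z_1$ have size in a single range $[s_\pi,2s_\pi)$. Repeatedly delete from $Z_1$ any part with fewer than $s_\pi|Z_1|/(2J|Z|)$ remaining members, with this threshold fixed at the start. This removes at most half of $Z_1$.

Replace $Z$ by the result, and discard unused points and lines. We have lost a factor $\delta^{-o(1)}$, and the parts of each partition now have equal sizes up to a factor $\delta^{-o(1)}$. In particular, each part splits into essentially the same number of parts of any finer partition on our list.

Pass to a subsequence on which all exponents converge. Let $I,P_0,L_0,B_0,K_0$ be the exponents of $|Z|,n_P,n_L,B,\kappa$. For $a,b\ge0$ with $a+b\le1$, define:

- $F(a,b)$, the exponent of the number of $(\delta^a,\delta^b)$-classes;
- $C(a)$, the exponent of the number of values $\lfloor x\rfloor_{\delta^a}$ on one line;
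- $U(b)$, the exponent of the number of values $\lfloor m\rfloor_{\delta^b}$ at one point.

Here and below scales are rounded to permitted ones, at a cost of $\delta^{-o(1)}$. By the correspondences above and the Arzelà–Ascoli argument, we may take the convergence to be uniform and the limits to be Lipschitz. The functions $C,U$ are $1$-Lipschitz and vanish at $0$. Put
$$c_*=I-L_0,\qquad u_*=I-P_0,\qquad T=c_*+u_*-B_0.$$
We will reach a contradiction by proving that $3T\le P_0+K_0$.

*Claim.* Let $0\le s\le1$ and $a+b+d\le1$. Suppose that $C(a+e)-C(a)\ge se$ and $U(b+e)-U(b)\ge se$ for all $0\le e\le d$. Then both $F(a+d,b)$ and $F(a,b+d)$ are at least
$$F(a,b)+\min\{3s,1+s\}\,d.$$

We may assume $s,d>0$. Put $X(e)=F(a+e,b)-F(a,b)$ and $Y(e)=F(a,b+e)-F(a,b)$. In a fixed $(\delta^a,\delta^b)$-class, these are the exponents of the numbers of $\delta^e$-squares occupied by the points $p^*$ and by the lines $\ell^*$. Within the class, the number of $\delta^e$-intervals occupied by the abscissas $x^*$ on one line has exponent $C(a+e)-C(a)$. For the slopes $m^*$ at one point, it has exponent $U(b+e)-U(b)$. So
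$$t=\inf_{0<e\le d}\min\{X(e),Y(e)\}/e$$
lies in $[s,2]$.

Fix $e\in(0,d]$. By uniformity, the points $p^*$ form a $(\delta^e,t,\delta^{-o(1)})$-set, and the slopes at each point form a $(\delta^e,s,\delta^{-o(1)})$-set. The lines pass within $\delta^e$ of their points. Shifting them to pass through the points changes their covering number by a constant factor. Theorem 6 gives
$$Y(e)\ge e\min\{s+t,(3s+t)/2,1+s\}.$$
Point-line duality, followed by a bounded rescaling, gives the same bound for $X(e)$. Hence $t\ge\min\{s+t,(3s+t)/2,1+s\}$. Since $s>0$, this forces $t\ge\min\{3s,1+s\}$, and the claim follows.

*The path.* Let $1/\varepsilon$ be an even integer. Start at $(a,b)=(0,0)$, and make two moves for each $s=\varepsilon,2\varepsilon,\dots,1$ in turn:

1. Increase $a$ by the largest $d\in[0,1-a-b]$ with $C(a+d)-C(a)\le sd$.
2. Increase $b$ by the largest $d\in[0,1-a-b]$ with $U(b+d)-U(b)\le sd$.

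By maximality of the earlier moves, the claim applies to each move with $s-\varepsilon$ in place of $s$. So a move of length $d$ increases $C(a)+U(b)$ by at most $sd$, and increases $F$ by at least $\min\{3(s-\varepsilon),1+s-\varepsilon\}d$. As $C$ is $1$-Lipschitz, the path ends on the line $a+b=1$.

Let $(a_0,b_0)$ be the position after the round $s=1/2$, and put $R=1-a_0-b_0$. Let $F_0,G_0$ be the values of $F$ and $C+U$ there, and let $F_1,G_1$ be their values at the end. Summing over the moves,
$$F_0\ge3G_0-3\varepsilon,\qquad F_1\ge F_0+R+G_1-G_0-\varepsilon.\tag{4}$$

*Counting.* Consider a class at the final position $(a,b)$. The number of its lines through one of its points has exponent $u_*-U(b)$. The number of its points on each of these lines has exponent $c_*-C(a)$. The size of the class has exponent $I-F_1$, so $I-F_1\ge c_*+u_*-G_1$. That is, $F_1\le P_0-c_*+G_1$. With (4), this gives
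$$F_0+R\le P_0-c_*+G_0+\varepsilon,\qquad2G_0+R\le P_0-c_*+4\varepsilon.\tag{5}$$

The first hypothesis of the theorem gives $F(a_0+R,b_0)\ge I-B_0=P_0-c_*+T$. The second, applied at $(a_0,b_0)$, then gives
$$\begin{aligned}
K_0&\ge2\big(F(a_0+R,b_0)-F_0\big)-3R\\
&\ge2T-2G_0-R-2\varepsilon\\
&\ge2T+c_*-P_0-6\varepsilon,
\end{aligned}$$
using the two parts of (5) in turn. Finally, all incidences of one point lie in the same $(\delta,1)$-class. So $B_0\ge u_*$, which means $c_*\ge T$. Letting $\varepsilon\to0$ proves $3T\le P_0+K_0$. □

## A The Local Alexander Lower Bound

We prove Lemma 1 by the usual Fourier method. Take smooth functions $\varphi_i$ supported in $S_i$ and equal to one at distance at least $\sigma\rho$ from its boundary. Their derivatives of order $j\le2$ can be taken to be $O((\sigma\rho)^{-j})$, and for $j\ge1$ they are supported on area $O(\sigma\rho^2)$. Put $f=\sum_i\operatorname{sign}(\chi(S_i))\varphi_i$. Then $\sum_p\chi(p)f(p)\ge k$. Each $h\in\{f,xf,yf\}$ satisfies the Sobolev bounds
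$$\|h\|_{H^1}^2=O(k/\sigma),\qquad\|h\|_{H^2}^2=O(k/(\sigma^3\rho^2)).$$
By Cauchy–Schwarz,
$$\int(1+|\xi|)^3\big(|\hat f|^2+|\nabla\hat f|^2\big)\,d\xi=O(k/(\sigma^2\rho)).\tag{6}$$

Let $v_\theta=(\cos\theta,\sin\theta)$. Fourier inversion in polar coordinates gives $f(p)=\int_0^\pi g_\theta(\langle p,v_\theta\rangle)\,d\theta$, where $\hat g_\theta(s)=|s|\hat f(sv_\theta)$. By Cauchy–Schwarz and Plancherel,
$$\|g_\theta'\|_1^2\le\pi\int(1+t^2)|g_\theta'(t)|^2dt=O\Big(\int(s^2+s^4)\big(|\hat f|^2+|\nabla\hat f|^2\big)(sv_\theta)\,ds\Big).$$
Since $d\xi=|s|\,ds\,d\theta$, (6) gives $\int_0^\pi\|g_\theta'\|_1^2\,d\theta=O(k/(\sigma^2\rho))$. Each $g_\theta$ vanishes at infinity, so
$$\sum_p\chi(p)g_\theta(\langle p,v_\theta\rangle)=\int g_\theta'(t)\,\chi(\{p:\langle p,v_\theta\rangle\ge t\})\,dt\le D\|g_\theta'\|_1.$$
Integrating over $\theta$ yields $k=O\big(D\sqrt{k/(\sigma^2\rho)}\big)$, as required. □

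## B A Robust Lower Bound for Boxes

We prove Lemma 2 by adapting the counting and random sign arguments that Lei [Lei26] uses for thinning. We need two results.

*Lei's small ball estimate [Lei26, Proposition 2.1].* Fix $d\ge2$, $\alpha\in(0,1)$ and $B>0$. There is $a>0$ such that the following holds with probability $1-o(1)$ for a set $X$ of $N$ independent uniform points in $(0,1)^d$. For every subspace $V\subseteq\mathbb R^X$ of dimension at least $\alpha N$, a standard Gaussian vector $g$ in $V$ satisfies
$$\Pr\big[\|g\|_X\le a\log^{d-1/2}N\big]\le e^{-BN}.$$
Lei proves this even with anchored boxes in the definition of the norm.

*Pisier's ellipsoid theorem [Pis89, Chapter 7].* There is an absolute constant $c_1\ge1$ such that every symmetric convex body $K\subset\mathbb R^N$ has a centered ellipsoid $E$ with the following property. For all $t\ge1$, at most $e^{c_1N/t}$ translates of $tE$ cover $K$, and at most $e^{c_1N/t}$ translates of $tK$ cover $E$.

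Assume $\gamma\le1$, and put $\varepsilon=\gamma/4$ and $t=3c_1/\varepsilon$. Choose $\theta\in(0,1)$ so that a Hamming ball of radius $8\theta^2N$ in $\{-4,\dots,4\}^N$ has at most $e^{\varepsilon N/3}$ elements. Choose $\alpha$ with $(9/\theta)^\alpha\le e^{\varepsilon/3}$. Take $a$ from Lei's estimate with $B=c_1+1$, and suppose that $X$ satisfies its conclusion. Put
$$D=\frac{\theta a}{2t}\log^{d-1/2}N,\qquad K=\{z:\|z\|_X\le D\}.$$
We show that $K$ contains at most $e^{\varepsilon N}$ vectors of $\{-4,\dots,4\}^N$.

Let $E$ be Pisier's ellipsoid, and let $V$ be spanned by its semiaxes of length at least $\theta\sqrt N/t$. A standard Gaussian vector in $V$ has length at most $2\sqrt N$ with probability at least $3/4$, and then lies in $(2t/\theta)E$. This set is covered by $e^{c_1N}$ translates of $(2t/\theta)K$. By Anderson's inequality, the centered translate has the largest probability. That probability therefore exceeds $e^{-BN}$, and so $\dim V<\alpha N$.

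Cover $K$ by $e^{\varepsilon N/3}$ translates of $tE$. Cover the ball of radius $4\sqrt N$ in $V$ by $(9/\theta)^{\alpha N}$ balls of radius $\theta\sqrt N$. If two integer vectors lie in the same translate and project to the same ball, their squared distance is at most $8\theta^2N$. So they differ in at most $8\theta^2N$ entries. Multiplying the three bounds gives the count $e^{\varepsilon N}$.

Now obtain $Q$ by translating each point of $X$ by $(2,0,\dots,0)$, independently with probability $1/2$. If $\|z\|_Q\le D$, then the restrictions $z',z''$ of $z$ to the moved and unmoved points both lie in $K$. There are at most $e^{2\varepsilon N}$ candidate pairs $(z',z'')$. A pair with at least $\gamma N$ nonzero entries is consistent with the random choices with probability at most $2^{-\gamma N}$. Since $e^{2\varepsilon N}2^{-\gamma N}=o(1)$, with high probability no such pair is consistent.

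Finally, only the order of the points in each coordinate matters. So $X$ can be sampled as $d$ random permutations, and the coordinates of $Q$ can be replaced by their ranks. □
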